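# Lower Bounds for a Damped Interior Point Method for Alternating Minimizations

Claude

*Autonomous unpublished manuscript*

Keywords: Supervisory Control, Interior Point, Alternating Minimization, Degeneracy, Lower Bounds

## Abstract

The interior point alternating minimization of Szymanski and Lemmon damps each change of the cost vector by a factor $\gamma$, which must obey an explicit bound. Its authors observed *degenerate* solutions, whose control policy ignores the state, and called for a schedule for $\gamma$ that excludes them. This paper shows that, at the method's $O(\sqrt n)$ rate, no schedule obeying the bound can guarantee a constant fraction of the possible improvement over a degenerate solution.

For exactly centered iterates, we construct two-agent problems with unequal state probabilities on which, from most small Gaussian starts, every schedule needs $\Omega(n)$ iterations to obtain such a fraction. At the original rate it obtains a fraction $O(n^{-1/16})$, however long it runs. On a planar family the linear bound is attained, while a sharper bound on $\gamma$ restores the $\sqrt n$ rate. Two further results cover inexact centering and equiprobable states. One shows that the largest permitted $\gamma$ leads to degeneracy on bounded two-agent problems. The other limits the controls produced by any schedule when the targets form a regular simplex.

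## 1 Introduction

A supervisory controller with few agents must approximate many desired commands by a few controls. Its design is naturally an alternating minimization, in which one step chooses a policy for selecting agents and the other chooses their controls.

Szymanski and Lemmon [1] embedded the second step in a path following method [3] for the first, and carried the approach to network training in [2]. Their main theorem bounds the damping factor $\gamma$ so that the iterate stays near the central path. With $n$ policy variables, the duality gap then halves every $O(\sqrt n)$ iterations. In their simulations, however, taking $\gamma$ at its bound produced the uniform policy. They left open the design of a schedule for $\gamma$ that is guaranteed to avoid such solutions.

Related methods have been analyzed in several ways. In deterministic annealing, the uniform solution is locally stable above a critical temperature [4, 5]. Undamped alternating minimization can take exponentially many steps [6] and can stop at poor partitions in high dimension [7]. The Expectation-Maximization algorithm can fail from most random starts [8]. These lower bounds concern prescribed iterations. Lower bounds for interior point methods, such as [9], use a fixed cost vector and a complicated polytope. We know of no earlier bound that covers all schedules for the method of [1].

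This paper answers the question of [1] negatively, with degeneracy measured by performance. The main result, Theorem 5.2, concerns two agents and exactly centered iterates. It gives problems on which every schedule obtains only a small fraction of the possible improvement over the uniform policy, unless the number of iterations is linear in $n$. The conclusion holds for an open set of starts in the plane, and for most small Gaussian starts in higher dimension. The schedule may depend on the entire problem and on the start, and the controls may be recomputed at the end.

The difficulty is one of timing. While the barrier is strong, the cost vector may move freely, but the updates do not point toward a good solution. By the time they do, the bound on $\gamma$ has nearly immobilized the cost vector.

Sections 2 and 3 set out the control problem and its central points, and Section 4 specifies the algorithm. Section 5 proves the lower bounds. Section 6 shows that the linear bound is attained on the planar problems and identifies the estimate in [1] that causes it. Section 7 discusses the scope of the results.

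## 2 Control Formulation

There are $M$ states. State $z$ has probability $p_z>0$ and a desired command, or *target*, $r_z$ in a Euclidean space. Agent $k\in\{1,\dots,K\}$ applies the control $\theta_k$ and is selected in state $z$ with probability $Q_{k|z}$. Let $n=KM$. The problem is to minimize the distortion

$$D(Q,\theta)=\sum_{k,z}Q_{k|z}\,c(\theta)_{kz},\qquad c(\theta)_{kz}=p_z\|\theta_k-r_z\|^2. \tag{1}$$

For a policy that uses every agent, the best controls are the centroids

$$\theta_k^*(Q)=\frac{\sum_z p_zQ_{k|z}r_z}{\sum_z p_zQ_{k|z}}.$$

Throughout, $\sum_z p_zr_z=0$. The uniform policy then has all its centroids at the origin and has distortion $V=\sum_zp_z\|r_z\|^2$. This is the degenerate solution.

The *gain* of a policy is
$$\Gamma(Q)=V-\min_\theta D(Q,\theta),$$
and $\Gamma^*$ is the largest gain of any policy. A small ratio $\Gamma(Q)/\Gamma^*$ means that $Q$ makes little use of the relevant state information, whatever controls accompany it.

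## 3 Interior Points

For a cost vector $c$ and a weight $\alpha>0$, the *central policy* minimizes $\alpha\sum c_{kz}Q_{k|z}-\sum\log Q_{k|z}$. Nearness to it is measured, as in [1, 3], by the length of the scaled and projected gradient,

$$\delta(Q,\alpha,c)=\min_\lambda\Big(\sum_{k,z}\big(Q_{k|z}(\alpha c_{kz}+\lambda_z)-1\big)^2\Big)^{1/2}.$$

Adding a vector $e$ to $c$ increases this quantity by at most $\alpha\|e\|_Q$, where

$$\|e\|_Q=\min_\lambda\Big(\sum_{k,z}Q_{k|z}^2(e_{kz}+\lambda_z)^2\Big)^{1/2}\le Q_{\max}\|e\| \tag{2}$$

and $Q_{\max}$ is the largest entry of $Q$.

For two agents these objects are explicit. Put $x_z=Q_{1|z}-Q_{2|z}$ and $t_z=\alpha(c_{2z}-c_{1z})/2$. The barrier problem separates into the minimizations of $-t_zx_z-\log(1-x_z^2)$, whose solutions are

$$x_z=s(t_z),\qquad s(t)=\frac{t}{1+\sqrt{1+t^2}}.$$

The function $s$ is odd and increasing. Write $S(t,h)=\tfrac12[s(t+h)-s(t-h)]$. Lemma A.1 in the appendix gives

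$$\frac{|t|}{2+|t|}\le |s(t)|\le\frac{|t|}2,\qquad |S(t,h)|\le\min\Big\{s(|h|),\frac{|h|}{|t|}\Big\}. \tag{3}$$

For $c=c(\theta)$ we have

$$c_{2z}-c_{1z}=4p_z(\langle u,r_z\rangle+b),\qquad u=\frac{\theta_1-\theta_2}2,\quad b=\frac{\|\theta_2\|^2-\|\theta_1\|^2}4. \tag{4}$$

A convex combination of cost vectors satisfies the first identity with the same combination of the pairs $(u,b)$.

Finally, let $\mu=\sum_zp_zx_zr_z$ and $\bar x=\sum_zp_zx_z$. The centroids are $\mu/(1+\bar x)$ and $-\mu/(1-\bar x)$. Hence the gain and the pair belonging to the centroids are

$$\Gamma=\frac{\|\mu\|^2}{1-\bar x^2},\qquad (u^*,b^*)=\frac{(\mu,\ \bar x\,\Gamma)}{1-\bar x^2}. \tag{5}$$

## 4 Damped Interior Point Algorithm

The following scheme contains the algorithm of [1] and leaves both of its schedules free. A constant $0<\delta_0\le1/2$ is fixed.

**Algorithm 4.1 (Damped Interior Point Algorithm)**

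> **Initialize.** Choose $\theta^{(0)}$ and $\alpha_0>0$. Let $c^{(0)}=c(\theta^{(0)})$ and let $Q^{(0)}$ be uniform.
>
> **For** $m=1,2,\dots$
>
> 1. Choose $\alpha_m\ge\alpha_{m-1}$.
> 2. Find $Q^{(m)}$ with $\delta(Q^{(m)},\alpha_m,c^{(m-1)})\le1/2$.
> 3. Set $c^{(m)}=(1-\gamma_m)c^{(m-1)}+\gamma_m\,c(\theta^*(Q^{(m)}))$, where $\gamma_m\in[0,1]$ satisfies (6).

The restriction on $\gamma_m$ is the bound of [1, Theorem 5.2], with $\delta_0=\delta_2-\delta_1$:

$$\alpha_m\,Q^{(m)}_{\max}\,\|c^{(m)}-c^{(m-1)}\|\le\delta_0. \tag{6}$$

A run is *centered* if each $Q^{(m)}$, $m\ge1$, is exactly the central policy. The *standard weights* are $\alpha_m=(1+\rho)^m\alpha_0$ with $\rho=0.1/\sqrt n$. These are the fastest weights allowed in [1]. There, step 2 consists of two or more Newton steps, and the run stops when $(n+\sqrt n/2)/\alpha_m<\epsilon$.

An averaged cost vector need not be the cost vector of any controls. We take the controls of the run to be the corresponding averages,
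$$\theta^{(m)}=(1-\gamma_m)\theta^{(m-1)}+\gamma_m\theta^*(Q^{(m)}).$$
Each $c^{(m)}$ then has the form

$$c_{kz}=p_z\big(\|r_z\|^2-2\langle\theta_k,r_z\rangle+\nu_k\big),\qquad \nu_k\ge\|\theta_k\|^2. \tag{7}$$

Lower bounds on $D(Q,\theta^{(m)})$ therefore also apply to the algorithm's linear objective. For equiprobable states, $\sum_z r_z=0$ shows that the difference of two vectors of the form (7) satisfies

$$\|\Delta c\|\ge\frac2M\Big(\sum_{k,z}\langle\Delta\theta_k,r_z\rangle^2\Big)^{1/2}. \tag{8}$$

The *horizon* of a run is
$$H=\sup_{m\ge1}\sum_{j\ge m}\frac{\alpha_m}{\alpha_j}.$$
A run of $T$ iterations has $H\le T$. A run with standard weights has $H\le1+10\sqrt n$, even if it never stops. A lower bound on $H$ thus restricts both the number of iterations and the rate at which the weights may grow.

**Lemma 4.1** *For $K=2$ and $j\ge m\ge1$, we have $\|c^{(j)}-c^{(m-1)}\|\le H/\alpha_m$.*

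**Proof:** Since $Q_{\max}\ge1/2\ge\delta_0$, iteration $i$ moves the cost vector by at most $1/\alpha_i$. Sum over $i\ge m$. □

## 5 Degeneracy

This section begins with the schedule that failed in the simulations of [1], and then turns to arbitrary schedules.

The first theorem assumes $\alpha_0\le A\sqrt n$. The initialization in [1] requires $\delta(Q^{(0)},\alpha_0,c^{(0)})\le1/2$. For two agents and equiprobable states, this gives $A=1/(4\ell)$, where $\ell$ is the root mean square of the initial values $\langle u,r_z\rangle+b$.

**Theorem 5.1** *Fix $A>0$, and let $n$ be large in terms of $A$ and $\delta_0$. Let $K=2$ and $p_z=1/M$, with all targets and initial controls in the unit ball. Use standard weights with $\alpha_0\le A\sqrt n$, compute the policies exactly or by full Newton steps, and always take the largest permitted $\gamma_m$.*

*(a) If $n\le\alpha_m\le n^{3/2}/(6000A)$, then $|Q^{(m)}_{k|z}-1/2|\le2^{-10\sqrt n}$ for all $k,z$. In particular, this holds at termination when $12000A/\sqrt n\le\epsilon\le1$.*

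*(b) Whenever $\alpha_m\ge n$, every policy $Q$ has $D(Q,\theta^{(m)})\ge V-O(A/\sqrt n)$.*

**Proof:** Let $\bar c=c(0)$ and define
$$a_m=\alpha_m/M,\qquad E_m=M\|c^{(m)}-\bar c\|_\infty,\qquad X_m=\|x^{(m)}\|_\infty.$$
Initially $E_0\le3$ and $X_0=0$. At iteration $m$ we have $|t_z|\le a_mE_{m-1}$.

Suppose that $a_mE_{m-1}$ and $X_{m-1}$ are at most $1/2$, as they will be below. Lemma A.2 then bounds $X_m$. The centroids have norm at most $2X_m\le 1$, so their cost vector differs from $\bar c$ by at most $6X_m/M$ in each entry. Thus

$$X_m\le a_mE_{m-1}+2X_{m-1}^3,\qquad E_m\le(1-\gamma_m)E_{m-1}+6\gamma_mX_m,$$
$$\gamma_m\ge\min\Big\{1,\ \frac{\delta_0}{a_m\sqrt n\,(E_{m-1}+6X_m)}\Big\}. \tag{9}$$

Let $m_1$ be the last index with $a_m\le4A/\sqrt n$. Since $a_0\le2A/\sqrt n$, we have $m_1\ge\sqrt n$. Up to $m_1$, induction gives
$$E_m\le3,\qquad X_m\le24A/\sqrt n,\qquad \gamma_m\ge\min\{1,\delta_0/(16A)\}.$$
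The excess of $E_m$ over $144A/\sqrt n$ therefore decays geometrically. Both $E_{m_1}$ and $X_{m_1}$ are at most $Y_{m_1}:=145A/\sqrt n$.

For $m>m_1$ put $Y_m=12a_mY_{m-1}$. While $\alpha_m\le n^{3/2}/(6000A)$,
$$Y_m=(144\,a_{m_1+1}a_m)^{(m-m_1)/2}\,Y_{m_1}\le2^{-(m-m_1)}Y_{m_1}.$$
We claim that $E_m,X_m\le Y_m$ in this range. Assume this for $m-1$. Since $2Y_{m-1}^2\le a_m$ for large $n$, (9) gives $X_m\le2a_mY_{m-1}=Y_m/6$. Moreover $a_m\sqrt n\le4A\,2^{m-m_1}$, so
$$a_m\sqrt n\,(Y_{m-1}+Y_m)\le12A\,Y_{m_1}\le\delta_0.$$
Hence $\gamma_m=1$ and $E_m\le Y_m$, proving the claim.

If $\alpha_m\ge n$, the weight has grown by at least a factor $e$ since $m_1$, so $m-m_1\ge10\sqrt n$. This gives the estimate in (a). The stopping weight lies between $n/\epsilon$ and $2n/\epsilon$, which gives the statement about termination.

After the range in (a), Lemma 4.1 allows a total further movement of $O(A/n)$. So $\|c^{(m)}-\bar c\|=O(A/n)$ whenever $\alpha_m\ge n$. By (8) and the Cauchy-Schwarz inequality,
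$$D(Q,\theta^{(m)})\ge V-\frac2M\sum_z\max_k|\langle\theta^{(m)}_k,r_z\rangle|\ge V-\sqrt M\,\|c^{(m)}-\bar c\|,$$
which proves (b). □

Part (a) is an instance of delayed bifurcation, a known effect in slowly varying maps [10]. The early contraction is so strong that the later instability takes a long time to undo it. Part (b) shows that (6) makes the loss permanent.

**Remark:** Take half the targets at $1$ and half at $-1$. The proof keeps both controls within $O(A/\sqrt n)$ of zero, where (1) has no local minimum. Indeed, distinct controls there have an optimal policy with centroids $\pm1$, while equal controls can be improved after a small change of policy. Thus the convergence claim of [1, Theorem 5.5] fails as a statement about the policy and the controls together.

A smaller $\gamma$ can avoid the early contraction. The next construction defeats every such choice. It starts from the familiar example of a thin rectangle that two agents divide in the wrong direction, and adds a few states of much larger probability.

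Let $g\ge100$ and $N\ge4g^2$ be integers, and let $d$ be either $1$ or $g^{12}$. Put
$$L=\frac g{\sqrt d},\qquad\kappa=\frac{\sqrt d}{16g^2},\qquad\kappa'=\min\{\kappa,1/\kappa\},\qquad P=\frac1{2gd}.$$
The problem $\mathcal P(g,d,N)$ has two agents. Its targets lie in $\mathbb R^{d+1}$, with orthonormal basis $e_0,\dots,e_d$, and its states are of three kinds.

- There is one *anchor* at each point $\pm g e_i$, $1\le i\le d$, with probability $P$.
- There is one *probe* at each point $\pm\kappa'e_0$, with probability $P$.
- There are $N$ *light states* at each of the $4d$ points $\pm e_i\pm Le_0$, $1\le i\le d$. They share the remaining probability equally, so each has probability $p\le1/(4dN)$.

The anchors and probes have total probability at most $2/g$, and $8dN\le n\le10dN$. Dividing the light states by the sign of their $e_0$ coordinate, and leaving the other states uniform, shows that

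$$\Gamma^*\ge(g-2)^2/d. \tag{10}$$

Fix a set $I\subseteq\{1,\dots,d\}$ with $|I|\ge(1-\frac1{4g})d$, and signs $\sigma_i$ for $i\in I$. Define $\tau(u)=\min_{i\in I}\sigma_iu_i$ and
$$\mathcal C_j=\{(u,b):\ \tau(u)>0,\ \ |u_0|\le j\kappa\,\tau(u),\ \ |b|\le j\,\tau(u)/4\},\qquad j=1,2.$$
These sets are convex cones. Call a start *unfavorable* if its pair $(u,b)$ lies in $\mathcal C_1$ for some such $I$ and signs. The problem is invariant under coordinate reflections, so the proofs take all $\sigma_i=1$.

Two pairings of states will be used. For two states of the same kind whose targets differ only in the sign of the $e_0$ coordinate, half the *difference* of their $x$ values is $S(t,h)$, where $h$ is the part of $t_z$ due to $u_0$. For two such states with opposite targets, half the *sum* is $S(t,h)$, where $h$ is the part due to $b$. In both cases $t$ is the rest of $t_z$.

**Lemma 5.1** *If $(u,b)\in\mathcal C_2$, then for every $\alpha$ the central policy has $\Gamma\le8/d$.*

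**Proof:** Write $\tau=\tau(u)$. For $i\ge1$ we have $|\mu_i|\le2Pg+1/d=2/d$.

To bound $\mu_0$, use the first pairing. For light states with $i\in I$, (3) gives
$$|S|\le\frac{L|u_0|}{|{\pm u_i}+b|}\le4L\kappa=\frac1{4g}.$$
The other light states have total probability at most $1/(4g)$. Including the probes, $|\mu_0|\le L/(2g)+2P\le1/\sqrt d$. Thus $\|\mu\|^2\le5/d$.

To bound $\bar x$, use the second pairing. Since $L|u_0|\le\tau/(8g)$, light states with $i\in I$ have $|S|\le|b|/|u_i\pm Lu_0|\le0.51$. All other states have total probability at most $0.03$. Hence $|\bar x|\le0.6$, and (5) gives the result. □

The next lemma shows that the updates stay in the smaller cone until the weight is large.

**Lemma 5.2** *If $(u,b)\in\mathcal C_1$ and $\alpha\tau(u)/d\le N/g^2$, then the centroids of the central policy satisfy $(u^*,b^*)\in\mathcal C_1$.*

**Proof:** By (5) it suffices to show that $(\mu,\bar x\Gamma)\in\mathcal C_1$. Put $y=\alpha\tau(u)/d$ and $\xi=s(y/2)$. From (3) and $N\ge4g^2$,
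$$\xi\ge\frac y{4+y}\ge\frac{g^2y}{2N}.$$

For $i\in I$, the anchor $ge_i$ has $t_z\ge y/2$ and its opposite has $t_z\le-y/2$. Together they contribute at least $\xi/d$ to $\mu_i$. The light states contribute a nonnegative amount, because $s$ is increasing and $u_i>0$. Therefore $\tau(\mu)\ge\xi/d$.

The first pairing, with $|S|\le s(|h|)$ and $\kappa\kappa'\le1$, gives
$$|\mu_0|\le2P\kappa'\,s(y/g)+L^2\alpha p|u_0|\le\frac{\kappa\xi}{gd}+\frac{\kappa g^2y}{4dN}\le\frac{\kappa\xi}d.$$
The second pairing gives
$$|\bar x|\le\frac2g\,s\Big(\frac y{4g}\Big)+\frac y{16N}\le\frac{3\xi}g.$$
By Lemma 5.1, $|\bar x|\Gamma\le24\xi/(gd)\le\xi/(4d)$. These are the required inequalities. □

Once the hypothesis on $\alpha$ fails, the anchors and probes make any substantial movement too expensive under (6). This yields the main result.

**Theorem 5.2** *On $\mathcal P(g,d,N)$, every centered run with an unfavorable start and horizon $H\le n/g^{16}$ satisfies*
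$$\Gamma(Q^{(m)})\le\frac9{g^2}\,\Gamma^*\qquad\text{for all }m.$$

*(a) If $d=1$, the unfavorable starts contain a nonempty open set. The optimal distortion is at most $4V/g$, while these policies have distortion at least $(1-9/g^2)V$ under any controls.*

*(b) If $d=g^{12}$ and the initial controls are independent $N(0,\varsigma^2\mathrm{Id})$ vectors with $0<\varsigma\le g^{-10}$, then the start is unfavorable with probability at least $1-2/g$.*

**Proof:** Let $m$ be the first iteration with $\alpha_m\tau(u^{(m-1)})/d>N/g^2$. By Lemma 5.2 and convexity, all pairs through $(u^{(m-1)},b^{(m-1)})$ lie in $\mathcal C_1$. If there is no such $m$, all pairs do.

Otherwise write $\tau=\tau(u^{(m-1)})$, and let $\Delta$ denote the change from iterate $m-1$ to any later iterate. Lemma 4.1 gives $\|\Delta c\|\le g^2H\tau/(dN)$. For an anchor or probe with target $r$, (4) gives
$$|\langle\Delta u,r\rangle+\Delta b|\le\frac{\|\Delta c\|}{2P}\le\frac{g^3H}N\,\tau\le\frac{10d}{g^{13}}\,\tau\le\frac{\kappa\kappa'}{10}\,\tau.$$
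The last inequality holds for both values of $d$, since $\kappa\kappa'$ is $1/(256g^4)$ or $1$, respectively.

Applying this to $r$ and $-r$ shows that $|\Delta b|\le\tau/10$, that $|\Delta u_i|\le\tau/10$ for $i\ge1$, and that $|\Delta u_0|\le\kappa\tau/10$. Every later pair therefore lies in $\mathcal C_2$. Lemma 5.1 and (10) now give $\Gamma(Q^{(j)})/\Gamma^*\le8/(g-2)^2\le9/g^2$ for all $j$.

For $d=1$, the strict versions of the inequalities defining $\mathcal C_1$ describe a nonempty open set of starts. Also
$$V\le g+1/g+(1-2/g)(1+g^2)\le g^2,$$
so (10) gives $\Gamma^*\ge(1-4/g)V$. Together with $\Gamma^*\le V$, this proves (a). Part (b) is Lemma A.3. □

Fixing $g$ shows that any prescribed fraction of the optimal gain can require $\Omega(n)$ iterations. Letting $g$ grow gives a polynomial loss. For $0<\zeta<1$, take $n$ to be about a large constant times $g^{16/\zeta}$. Runs with horizon $O(n^{1-\zeta})$ then obtain only a fraction $O(n^{-\zeta/8})$, and for standard weights the fraction is $O(n^{-1/16})$. The event in (b) does not depend on the schedule, so the schedule may be chosen after the start is known.

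The last lower bound needs neither exact centering nor unequal probabilities. Take $M=K$ equiprobable states at the vertices $r_z=e_z-\frac1K(1,\dots,1)$ of a regular simplex in $\mathbb R^K$. Here $n=K^2$, $V=1-1/K$, and the optimal distortion is zero.

**Theorem 5.3** *Consider any run on the simplex problem with initial controls in the unit ball and horizon at most $H$, where $H\ge1$. Put*
$$\Lambda=\lceil\log_2(16K)\rceil,\qquad\eta=6\sqrt{H\Lambda}\,K^{-3/4}.$$
*Let $Z_0$ be the set of states with $\langle\theta_k^{(0)},r_z\rangle\le\eta$ for all $k$. Then for all $m$ and every policy $Q$,*
$$D(Q,\theta^{(m)})\ge\frac{|Z_0|}K\,V-4\eta.$$

**Proof:** We may assume $\eta\le1/4$. This forces $K\ge16$, and hence $\eta\ge21/K$. Write $f_{kz}=\langle\theta_k,r_z\rangle$ and $\omega=\alpha/K^2$, and consider one iteration.

Nearness to the central policy gives numbers $w_{kz}=\alpha c_{kz}+\lambda_z$ with $\frac12\le Q_{k|z}w_{kz}\le\frac32$. All costs lie in $[0,4/K]$. Each state has an agent of probability at least $1/K$ and an agent of probability at most $1/K$. It follows that
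$$K(\tfrac12-4\omega)\le w_{kz}\le K(\tfrac32+4\omega).$$
The upper bound gives $\sum_{z'}Q_{k|z'}\ge1/(3+8\omega)$. The centroids therefore satisfy
$$f^*_{kz}:=\langle\theta^*_k,r_z\rangle=\frac{Q_{k|z}}{\sum_{z'}Q_{k|z'}}-\frac1K\le(3+8\omega)Q_{\max}.$$

Call the iteration *active* if some $f^*_{kz}$ exceeds $\eta$. If $\omega\le1/16$, the lower bound on $w_{kz}$ gives $Q_{\max}\le6/K$, so $f^*_{kz}\le21/K\le\eta$. An active iteration thus has $\omega>1/16$, whence $3+8\omega\le56\omega$ and
$$\omega Q_{\max}\ge\max\{\eta/56,\ \omega/K\}.$$

At most $2H$ iterations have $\omega$ in any interval $(v,2v]$, and $\Lambda$ such intervals cover $(1/16,K]$. The sum of $K/\omega$ over iterations with $\omega>K$ is at most $H$. Consequently
$$\sum_{\text{active}}\frac1{\omega Q_{\max}}\le\frac{112H\Lambda}\eta+H\le\frac{113H\Lambda}\eta.$$

Let $F$ be the Euclidean norm of the array $\max\{f_{kz}-\eta,0\}$, taken over all $k$ and all $z\in Z_0$. Initially $F=0$. By convexity, an inactive iteration cannot increase $F$. By (6) and (8), an active iteration increases it by at most $1/(4K\omega Q_{\max})$. So at all times
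$$F\le\frac{113H\Lambda}{4K\eta}\le\eta\sqrt K.$$
Since $\|\theta_k-r_z\|^2\ge V-2f_{kz}$, the states in $Z_0$ alone contribute at least $|Z_0|V/K-2\eta-2F/\sqrt K$ to the distortion. □

Suppose each initial control has a rotation invariant distribution on the unit ball. A uniformly random unit vector in $\mathbb R^K$ has a given coordinate above $\eta$ with probability at most $e^{-K\eta^2/2}$ [11, Lemma 2.2]. Enlarging $H$ to at least $K$, a union bound shows that $Z_0$ contains every state with probability tending to one. Every run with horizon $o(n^{3/4}/\log n)$ then has distortion at least $(1-o(1))V$.

If the controls are instead drawn independently and uniformly from the targets, about a fraction $1/e$ of the targets are missed. With probability tending to one, the distortion then stays above $1/e-o(1)$. Both statements cover the algorithm of [1] with standard weights and any schedule for $\gamma$.

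## 6 Escape from Degeneracy

Bound (6) is obtained in [1] through the inequality in (2). Nearness to the central path is preserved just as well by the weaker requirement

$$\alpha_m\|c^{(m)}-c^{(m-1)}\|_{Q^{(m)}}\le\delta_0. \tag{11}$$

The following theorem shows that the linear horizon of Theorem 5.2 is attained on the planar problems, and that (11) removes the loss there.

**Theorem 6.1** *Fix $g$, $\delta_0$, and initial controls $\theta_1=-\theta_2$, where both coordinates of $\theta_1$ lie in $(0,1]$. For large $N$, the problem $\mathcal P(g,1,N)$ has a centered run with horizon $O(n)$ and*
$$\lim_{m\to\infty}\Gamma(Q^{(m)})\ge(1-4/g)V.$$
*If (6) is replaced by (11), there is such a run with horizon $O(\sqrt n)$. Both runs have $\alpha_m\le(1+\rho)\alpha_{m-1}$, and the implied constants depend only on the fixed quantities.*

**Proof:** The run has three stages. First, with $\gamma=0$, raise the weight at the standard rate to $\bar\alpha=1/(4p)=\Theta(n)$. Next, hold the weight fixed for $T$ iterations with a constant $\gamma>0$. Finally, return to $\gamma=0$ and the standard rate. The horizon is at most $T+O(\sqrt n)$.

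By symmetry $b=\bar x=0$ throughout, so $u^*=\mu$. In the second stage, $s(\bar\alpha u_1)\le\mu_1\le2$. For large $N$ this keeps $u_1$ between $\min\{u_1^{(0)},1/2\}$ and $2$.

Since $s'\ge1/8$ on $[-2,2]$, we have $S(t,h)\ge\min\{h,1\}/8$ for $|t|\le1$ and $h\ge0$. The probes contribute a nonnegative amount to $\mu_0$, so
$$\mu_0\ge(g-2)\,S(u_1/2,\ gu_0/2)\ge2\min\{u_0,4/g\}.$$
Thus $u_0$ grows by a factor of at least $1+\gamma$ per iteration until it reaches $4/g$, and it does not fall below that value afterward. This takes $T=O(1/\gamma)$ iterations.

In the third stage $gu_0\ge4>u_1$, so the limiting policy divides the light states by the sign of their $e_0$ coordinate. Its gain is at least $(g-2)^2\ge(1-4/g)V$.

It remains to choose $\gamma$. All cost vectors have norm $O(1)$, so (6) permits $\gamma=\Theta(1/n)$.

For (11), choose $\lambda_z$ in (2) to cancel the entry of the more probable agent. The other agent has probability at most $1/(2+|t_z|)$ by (3). Hence
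$$\bar\alpha^2\|\Delta c\|_Q^2\le4\sum_z\Big(\frac{\Delta t_z}{2+|t_z|}\Big)^2.$$
A light state has $|\Delta t_z|=O(\gamma)$. An anchor or probe has $|\Delta t_z/t_z|=O(\gamma)$, because $u_0$ and $u_1$ are bounded away from zero. The sum is $O(n\gamma^2)$, so (11) permits $\gamma=\Theta(1/\sqrt n)$. □

These starts are unfavorable when $u_0\le u_1/(16g^2)$. From any such start, the least horizon with which a centered run can attain this gain is $\Theta(n)$ under (6), and $O(\sqrt n)$ under (11).

## 7 Discussion

The duality gap used in [1] certifies that the policy is nearly optimal for the current cost vector. It does not certify that the cost vector has reached a useful position. Under (6), the cost vector has a limited distance left to travel, and the results above show that scheduling $\gamma$ cannot always make that distance sufficient.

The lower bounds have different scopes. Theorem 5.2 concerns the policy itself, so recomputing the centroids at the end does not evade it. It assumes exact centering, uses unequal probabilities, and has large constants that we have not optimized. Theorems 5.1(b) and 5.3 cover the Newton steps of the original algorithm and equiprobable states, but concern the averaged controls. Theorem 5.1 is asymptotic, and so supplies a mechanism for the small simulations in [1] without covering their sizes.

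Theorem 6.1 shows that the estimate in (2) costs a factor of order $\sqrt n$ on the planar problems. No general guarantee is claimed for (11). For centered runs, however, any guarantee of a constant fraction of the optimal gain at the $\sqrt n$ rate must come from a change beyond the schedules, such as a different bound, barrier, or initialization.

## A Appendix

The first two lemmas contain the scalar estimates used for two agents.

**Lemma A.1** *The inequalities (3) hold, and $s'\ge1/8$ on $[-2,2]$.*

**Proof:** Put $R=\sqrt{1+t^2}$. The bounds on $|s|$ follow from $1\le R\le1+|t|$. The derivative $s'(t)=1/(R(1+R))$ is even and decreases with $|t|$, and $s'(2)>1/8$.

For the bounds on $S$, assume $t,h\ge0$. The integral of $s'$ over an interval of length $2h$ is largest when the interval is centered at zero, so $S(t,h)\le s(h)$. If $h\ge t$, then $S\le1\le h/t$. If $h<t$, concavity of $s$ on $[0,\infty)$ gives $s(t-h)\ge\frac{t-h}{t+h}s(t+h)$, and hence $S\le h/(t+h)$. □

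**Lemma A.2** *Let $|x|,|t|\le1/2$. Applying one or more full Newton steps to $-tx-\log(1-x^2)$ from $x$, or minimizing exactly, gives a point of absolute value at most $\min\{1/2,\ |t|+2|x|^3\}$.*

**Proof:** One step produces
$$x^+=\frac{2x^3}{1+x^2}+\frac{(1-x^2)^2}{2(1+x^2)}\,t.$$
Thus $|x^+|\le2|x|^3+|t|/2\le\max\{|x|,|t|\}$. Use the first inequality for the first step and the second for subsequent steps. The exact minimizer has $|s(t)|\le|t|/2$. □

The last lemma verifies the claim about random starts. The largest variance it allows gives initial controls of typical norm $g^{-4}$, which exceeds the norm, about $g^{-5}$, of the controls that establish (10).

**Lemma A.3** *The start in Theorem 5.2(b) is unfavorable with probability at least $1-2/g$.*

**Proof:** The vectors $u$ and $w=(\theta_1+\theta_2)/2$ are independent $N(0,\sigma^2\mathrm{Id})$ vectors with $\sigma^2=\varsigma^2/2$, and $b=-\langle u,w\rangle$. Put $\tau_0=\sigma/(4g^2)$. Take $I=\{i\ge1:|u_i|\ge\tau_0\}$, with the signs of the $u_i$.

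Each index is omitted from $I$ with probability at most $1/(4g^2)$. By Markov's inequality, $I$ is too small with probability at most $1/g$.

Next, $\mathbb E|u_0|\le\sigma$ and $\mathbb E|b|\le\sigma^2\sqrt{d+1}\le\sigma g^{-4}$. Since $\kappa=g^4/16$, Markov's inequality gives
$$\Pr\{|u_0|>\kappa\tau_0\}\le64/g^2,\qquad\Pr\{|b|>\tau_0/4\}\le16/g^2.$$
The three failure probabilities sum to at most $2/g$. Outside these events, $(u,b)\in\mathcal C_1$. □
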